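# Confidence Intervals of Nearly Minimax Expected Measure for Convexly Restricted Normal Means with Unknown Variance

Claude

*Autonomous unpublished manuscript*

## 1 Summary

We observe $X=K\theta+\sigma Z$, where $K$ is linear, $Z$ is standard normal in $\mathbb R^n$, $\theta$ lies in an arbitrary convex set, and $\sigma>0$ is unknown. We consider confidence sets for a linear functional of $\theta$ with coverage probability at least $1-\alpha$ for every $\theta$ and $\sigma$. For $\alpha\le1/8$ we determine their minimax expected measure at each $\sigma$, up to absolute constants that do not depend on the dimension, the restriction, the functional, $\sigma$ or $\alpha$. One interval attains this order at all $\sigma$ simultaneously. The answer is the modulus of continuity of the functional, evaluated at a geometric generalization of Student's critical value. For fixed $\alpha$, the problem is as hard, up to constants, as the problem with known noise level $\sigma+\sigma_*$, where $\sigma_*$ is the largest noise level that the set of possible means can imitate. We also define the residual degrees of freedom of a convex set. They give a condition under which an interval valid for all $\sigma$ matches the best known-variance affine interval to a factor arbitrarily close to one. The condition is necessary when the functional is an unrestricted coordinate of the mean.

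## 2 Introduction

Two classical theories give short confidence intervals for a linear functional of a normal mean. Student's theory allows the variance to be unknown, but uses prior information only in the form of a linear subspace containing the mean. The theory of optimal recovery uses any convex restriction, such as bounds, positivity or smoothness, but takes the variance as known. In regression and inverse problems one commonly has a convex restriction and an unknown variance together.

The two features interact. If the possible means fill out a set with nonempty interior, there are no residual degrees of freedom in the usual sense, and a rough mean with little noise can resemble a smooth mean with much noise. Yet the restriction limits how rough the mean can be, so it carries information about the variance. This paper determines what that information is worth.

### 2.1 The bounded normal mean and other convex restrictions

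Evans et al. [2005] compared confidence sets by their maximum expected measure, and found the optimal set for a normal mean in a sufficiently short interval $[-\tau,\tau]$. For unknown variance they asked for a procedure that covers for every $\sigma$ and is minimax at each $\sigma$ (their equation (35)). They obtained a partial answer for a single bounded mean: a truncated Pratt interval is minimax among scale-invariant procedures when $\tau/\sigma$ is small. We take up their question for linear functionals over general convex sets, without imposing invariance.

When $\sigma$ is known, this general problem is governed by the modulus of continuity $\omega$. Affine intervals have length of order $\omega(\sigma)$, and no procedure has smaller order in the worst case [Ibragimov and Khas'minskii, 1984, Donoho, 1994, Low, 1997, Cai and Low, 2004]. Armstrong and Kolesár [2018] give sharp efficiency bounds, and justify estimated variances asymptotically under regularity conditions.

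Finite-sample optimality results with unknown $\sigma$ mostly concern unrestricted means [Leeb and Kabaila, 2017, Portnoy, 2017]. It is well known that a random mean can imitate noise. That idea underlies lower bounds for confidence balls [Baraud, 2004], for sparse regression [Verzelen, 2012], and for estimating the variance when the mean is smooth [Wang et al., 2008] or bounded [Kotekal, 2024]. Meyer and Woodroofe [2000] study degrees of freedom for shape-restricted least squares. To our knowledge, the minimax expected measure with unknown variance has not been determined for general convex restrictions, even in order of magnitude.

### 2.2 The cost of not knowing the variance

Let $F\subset\mathbb R^n$ be the convex set of possible means, and let $\bar F$ be its closure. Define its *Gaussian inradius*

$$\sigma_*\equiv\sup\Big\{s>0:\ \sup_{m\in\mathbb R^n}\mathbb P(m+sZ\in\bar F)\ge1/2\Big\},\qquad \sup\emptyset\equiv0. \tag{1}$$

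For fixed $\alpha\le1/8$, we show that the minimax expected measure at noise level $\sigma$ has order $\omega(\sigma+\sigma_*)$. Above $\sigma_*$, ignorance of the variance costs a factor depending only on $\alpha$. Below $\sigma_*$, more accurate data do not reduce the order of the worst-case length.

Table 1 gives examples. If each of $n$ means in $[-\tau,\tau]$ is observed once, the best interval for the first mean has maximum expected length of order $\min\{\tau,\ \sigma+\tau/\sqrt{\log 2n}\}$, although $X_1$ estimates that mean with error of order $\sigma$.

Table 1: The Gaussian inradius of some convex sets, up to absolute constants.

| Set $F$ of possible means | $\sigma_*$ |
|---|---|
| contained in a hyperplane | $0$ |
| $[-\tau,\tau]^n$ | $\tau/\sqrt{\log 2n}$ |
| $\{K\theta:\lVert\theta\rVert_2\le\tau\}$, $K$ a matrix of rank $n$ | $\tau/\sqrt{\operatorname{tr}[(KK^\top)^{-1}]}$ |
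| $\{\mu:\lVert\mu\rVert_1\le\tau\}$ | $\tau/n$ |
| $\{\mu:\mu_i\ge0,\ \sum_i\mu_i\le\tau\}$ | $\tau/(n\sqrt{\log 2n})$ |
| nonnegative vectors, or nondecreasing vectors | $\infty$ |

The main theorem is more precise than this, because it also gives the dependence on $\alpha$. That dependence ranges from $\sqrt{\log(1/\alpha)}$ to $1/\alpha$ even in linear models.

We do not find exact minimax procedures, and the absolute constants in the main theorem are far too large for numerical use. A second theorem gives a factor close to one, relative to the best known-variance affine interval, when the residual degrees of freedom are numerous.

### 2.3 Outline

§ 3.1 fixes notation. § 3.2 states the main theorem, and § 3.3 specializes it to fixed confidence levels and to examples. § 3.4 treats residual degrees of freedom. Proofs are in § 4, and appendix A collects the facts we need about affine intervals.

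## 3 Principal Results

### 3.1 Framework, Notation and Assumptions

A *model* consists of a convex subset $\Theta$ of a real vector space, a linear map $K$ from that space to $\mathbb R^n$, and a linear functional $L$ that is not constant on $\Theta$. We observe

$$X=K\theta+\sigma Z,\qquad Z\sim\mathcal N(0,I_n),$$

with $\theta\in\Theta$ and $\sigma\in(0,\infty)$ unknown. Put $F\equiv K\Theta$. We do not assume that $F$ is symmetric, bounded or closed.

Norms $|\cdot|$ and distances are Euclidean. The standard normal density, cdf and $\beta$-quantile are $\varphi$, $\Phi$ and $z_\beta$.

As in Evans et al. [2005], a randomized confidence set for $L\theta$ is described by a measurable function $d:\mathbb R\times\mathbb R^n\to[0,1]$. Here $d(\eta,x)$ is the chance that the set contains $\eta$ when $X=x$. Define

$$\mathcal D_\alpha\equiv\{d:\ \mathbb E_{\theta,\sigma}\,d(L\theta,X)\ge1-\alpha\ \text{ for all }\theta\in\Theta,\ \sigma>0\},$$

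$$\mathbb L_\sigma(d)\equiv\sup_{\theta\in\Theta}\mathbb E_{\theta,\sigma}\int d(\eta,X)\,d\eta,\qquad R(\sigma,\alpha)\equiv\inf_{d\in\mathcal D_\alpha}\mathbb L_\sigma(d).$$

The procedures competing in $R(\sigma,\alpha)$ must cover at every noise level. They may be tuned to the particular $\sigma$, and they need not be intervals.

The modulus of continuity is

$$\omega(\varepsilon)\equiv\sup\{L\theta_1-L\theta_0:\ \theta_0,\theta_1\in\Theta,\ |K\theta_1-K\theta_0|\le\varepsilon\},\qquad0\le\varepsilon\le\infty.$$

We assume $\omega(\varepsilon)<\infty$ for finite $\varepsilon$. The modulus is concave and nondecreasing, so $\omega(M\varepsilon)\le M\omega(\varepsilon)$ for $M\ge1$.

### 3.2 A critical value for convex restrictions

For a nonempty convex set $G\subset\mathbb R^n$ and $s,\sigma>0$, define

$$w_G(s,\sigma)\equiv\sup_{m\in\mathbb R^n}\mathbb E\exp\Big(-\frac{\operatorname{dist}^2(m+sZ,G)}{2\sigma^2}\Big). \tag{2}$$

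This measures how well noise of level $s$ can pass for an element of $G$ at resolution $\sigma$. It is a Gaussian-weighted form of the Wills functional [Hadwiger, 1975], whose role in Gaussian coding problems is studied by Mourtada [2023]. Define

$$T(\sigma,\alpha)\equiv\sup_{s>0}\sqrt{(\sigma^2+s^2)\,\log_+\frac{w_F(s,\sigma)}{\alpha}}\ \in(0,\infty]. \tag{3}$$

**Theorem 1** *There are absolute constants $0<c<C<\infty$ with the following property. For every model and every $\alpha\in(0,1/8]$, there is a nonrandomized confidence interval $d^*\in\mathcal D_\alpha$ such that, for all $\sigma>0$,*

$$c\,\omega\big(T(\sigma,\alpha)\big)\ \le\ R(\sigma,\alpha)\ \le\ \mathbb L_\sigma(d^*)\ \le\ C\,\omega\big(T(\sigma,\alpha)\big). \tag{4}$$

Thus one interval is minimax at every $\sigma$ to within an absolute factor. The critical value $T$ depends on the model only through $F$, so the same value serves for every functional.

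Suppose $F$ is an affine subspace of codimension $k\ge1$. Then $w_F(s,\sigma)=(1+s^2/\sigma^2)^{-k/2}$, and maximizing in (3) gives

$$T(\sigma,\alpha)=T_k\equiv\begin{cases}\sigma\sqrt{k/(2e)}\;\alpha^{-1/k},&k<2\log(1/\alpha),\\[2pt] \sigma\sqrt{\log(1/\alpha)},&k\ge2\log(1/\alpha).\end{cases} \tag{5}$$

These are the two familiar regimes of $\sigma t_k$, where $t_k$ is the $1-\alpha/2$ quantile of Student's distribution with $k$ degrees of freedom.

### 3.3 Fixed confidence levels and examples

**Corollary 1** *For each $\alpha\in(0,1/8]$ there are positive constants $c_\alpha,C_\alpha$, depending only on $\alpha$, such that in every model and for all $\sigma>0$,*

$$c_\alpha\,\omega(\sigma+\sigma_*)\le R(\sigma,\alpha)\le\mathbb L_\sigma(d^*)\le C_\alpha\,\omega(\sigma+\sigma_*). \tag{6}$$

If $F=-F$, the inner supremum in (1) is attained at $m=0$ [Anderson, 1955]. Then $1/\sigma_*$ is the median of $\inf\{t>0:Z\in tF\}$. When $\Theta$ is the unit ball of a norm, this is the median norm of the smallest parameter that fits pure noise exactly. The entries of Table 1 for the cube, the ellipsoid and the $\ell_1$ ball follow.

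A cone with nonempty interior contains arbitrarily large balls, so it has $\sigma_*=\infty$. In that case no procedure improves in order on reporting all of $L\Theta$.

The simplex in Table 1 contains $[0,\tau/n]^n$, which gives the stated lower bound on $\sigma_*$. Conversely, if $\mathbb P(m+sZ\in F)\ge1/2$, then $m\in F$. At least half the coordinates of $m$ are then at most $2\tau/n$, so $\Phi(2\tau/(ns))^{n/2}\ge1/2$. This gives the upper bound for large $n$; for bounded $n$, compare with the $\ell_1$ ball.

The simplex shows that asymmetry matters. The sets $\Theta$ and $(\Theta-\Theta)/2$ always have the same modulus, so for known $\sigma$ they are equally hard in order. The symmetrized simplex lies between the $\ell_1$ balls of radii $\tau/2$ and $\tau$. For one coordinate, with $\sigma$ small and unknown, it is therefore harder than the simplex by a factor of order $\sqrt{\log 2n}$.

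**Corollary 2 The bounded normal mean.** *Let $X_1,\dots,X_n$ be i.i.d. $\mathcal N(\theta,\sigma^2)$ with $|\theta|\le\tau$ and $n\ge2$, and let $\alpha\le1/8$. Up to absolute constants, $R(\sigma,\alpha)$ equals $\min\{\tau,\ \sigma t_{n-1}/\sqrt n\}$. Student's interval intersected with $[-\tau,\tau]$ attains this order for all $\sigma$.*

### 3.4 Residual degrees of freedom

For a nonempty convex set $G$, define

$$D_G(s)\equiv\inf_{m\in\mathbb R^n}\frac{\mathbb E\operatorname{dist}^2(m+sZ,G)}{s^2},\qquad D\equiv D_F. \tag{7}$$

We call $D(s)$ the *residual degrees of freedom at noise level $s$*. It is nondecreasing in $s$, and it equals $k$ for a subspace of codimension $k$.

Let $\ell(\sigma)$ be the infimum of the lengths of intervals $[b+\langle g,X\rangle\pm\chi]$, with $b,g,\chi$ constant, that have level $1-\alpha$ over $\Theta$ when $\sigma$ is known. This is the minimax affine length of Donoho [1994].

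**Theorem 2** *Fix $\alpha\in(0,1/8]$.*

1. *For each $\delta>0$ there are $\varepsilon>0$ and $C'<\infty$, depending only on $\alpha$ and $\delta$, such that every model has a randomized interval $d\in\mathcal D_\alpha$ with*
$$\mathbb L_\sigma(d)\le(1+\delta)\,\ell(\sigma)\quad\text{for every $\sigma$ such that }D(\varepsilon\sigma)\ge1/\varepsilon, \tag{8}$$
*and with $\mathbb L_\sigma(d)\le C'R(\sigma,\alpha)$ for all $\sigma>0$.*

2. *For each $\varepsilon>0$ and $k<\infty$ there is $\delta>0$, depending only on $\alpha,\varepsilon,k$, with the following property. Suppose $\Theta=G\times\mathbb R$ with $G\subset\mathbb R^{n-1}$ convex, $K$ is the identity, and $L\theta=\theta_n$, so that $\ell(\sigma)=2z_{1-\alpha/2}\sigma$. If $D(\varepsilon\sigma)\le k$, then $R(\sigma,\alpha)\ge(1+\delta)\,\ell(\sigma)$.*

Along any sequence of models and noise levels, therefore, $\limsup R(\sigma,\alpha)/\ell(\sigma)\le1$ provided that

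$$D(\varepsilon\sigma)\to\infty\quad\text{for every }\varepsilon>0. \tag{9}$$

For the models in part 2, condition (9) is also necessary.

For the cube $[-\tau,\tau]^n$ we have $D(s)=n\,\mathbb E(|Z_1|-\tau/s)_+^2$. As $n\to\infty$, (9) holds exactly when $\tau/\sigma=o(\sqrt{\log n})$. Shrinking $F$ increases $D$, so the same condition suffices for every convex class of regression functions bounded by $\tau$, with any design.

**Remark.** Corollary 2 of Evans et al. [2005] states that the minimax expected measure for a unit-variance normal mean in $[-\tau,\tau]$, $\tau\le2z_{1-\alpha}$, is $2\int_0^\tau\Phi(z_{1-\alpha}-\zeta)\,d\zeta$. Applying it to segments in $\Theta$ gives $R(\sigma,0.05)\ge0.716\,\omega(2z_{0.975}\sigma)$; this constant also appears in Armstrong and Kolesár [2021]. Lemma 6 gives $\ell(\sigma)\le\omega(2z_{0.975}\sigma)$. So at 95% confidence and with $\delta=0.002$, the bound in (8) is at most $1.4\,R(\sigma,0.05)$.

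## 4 Proofs

### 4.1 Dilations of convex sets

We use three published facts. For the first two, see Ledoux [2001].

**(G1)** If $f$ is 1-Lipschitz, then $\operatorname{Var}f(Z)\le\mathbb E|\nabla f(Z)|^2\le1$ and $\mathbb P(|f(Z)-\mathbb Ef(Z)|>x)\le2e^{-x^2/2}$.

**(G2)** If $\mathbb P(Z\in B)=p$, then $\mathbb P(\operatorname{dist}(Z,B)\le r)\ge\Phi(\Phi^{-1}(p)+r)$.

**(G3)** If a probability law has a log-concave density with respect to $\mathcal N(0,I_n)$, it is the law of $\Psi(Z)$ for a 1-Lipschitz map $\Psi$ that is the gradient of a convex function [Caffarelli, 2000; see Fathi et al., 2020 for densities with compact support].

For convex $G$, put

$$v_G(s)\equiv\sup_m\mathbb P(m+sZ\in\bar G).$$

Let $G_j$ be the convex hull of the first $j$ points of a dense sequence in $G$. By monotone convergence,

$$v_{G_j}\uparrow v_G,\qquad w_{G_j}\uparrow w_G,\qquad\text{and}\qquad D_{G_j}\ge D_G. \tag{10}$$

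**Lemma 1** *Let $M\ge1$ and $0<a<1$.*

*(a) $D_{MG}(s)=D_G(s/M)\le D_G(s)$, and the infimum in (7) may be restricted to $m\in\bar G$.*

*(b) $\sigma\sqrt{\log(1/a)}\le T(\sigma,a)\le T(M\sigma,a)\le M\,T(\sigma,a)$.*

**Proof of Lemma 1.** By convexity, $MG$ contains a translate of $G$. Scaling then gives the first assertion of (a).

Let $\Pi$ be the projection onto $\bar G$. Given $m$, put $m'=\mathbb E\,\Pi(m+sZ)\in\bar G$. The vector $m'+sZ-\Pi(m+sZ)$ is the centered version of $m+sZ-\Pi(m+sZ)$, so its second moment is no larger. Hence $m'$ is at least as good as $m$ in (7).

In (b), the first inequality follows by letting $s\to0$ in (3). The second holds because $w_F$ increases with $\sigma$. The third holds because $w_F(Ms,M\sigma)=w_{F/M}(s,\sigma)\le w_F(s,\sigma)$. □

The next lemma takes the place of the small-ball bound for the chi-squared distribution. For symmetric sets, related estimates are due to Latała and Oleszkiewicz [2005] and Klartag and Vershynin [2007]. The use of (G3) with a Poincaré inequality to study dilates goes back to Cordero-Erausquin et al. [2004]. Here the optimization over translations replaces symmetry.

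**Lemma 2** *Let $B$ be convex, $v=v_B$, $s>0$ and $M\ge1$. Then*

$$v(Ms)\le M^{-D_B(s)}\,v(s), \tag{11}$$

*and if $v(s)<1$,*

$$v(Ms)\le M^{-1/5}\,\frac{v(s)}{1-v(s)}. \tag{12}$$

**Proof of Lemma 2.** By (10) we may take $B$ compact. We may also assume it has nonempty interior, since otherwise $v\equiv0$. Then $0<v<1$, and the supremum defining $v$ is attained. The function $v$ is locally Lipschitz, because $s\mapsto\mathcal N(m,s^2I_n)$ is locally Lipschitz in total variation, uniformly in $m$.

Let $s$ be a point of differentiability, let $m$ be a maximizer, and put $B_0=(B-m)/s$. We have $v(s/t)\ge\mathbb P(Z\in tB_0)$ for all $t>0$, with equality at $t=1$. Hence

$$\Delta\equiv-\frac{d\log v}{d\log s}=\frac d{dt}\Big|_{t=1}\log\mathbb P(Z\in tB_0)=n-\mathbb E\big[|Z|^2\,\big|\,Z\in B_0\big].$$

Stationarity in $m$ gives $\mathbb E[Z\mid Z\in B_0]=0$.

Use (G3) to represent this conditional law by $\Psi=\Psi(Z)$. The Jacobian $J$ of $\Psi$ is symmetric with $0\le J\le I_n$ almost everywhere. Since $\mathbb E\Psi=0$, (G1) and Gaussian integration by parts give

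$$\mathbb E|\Psi|^2\le\mathbb E\operatorname{tr}J^2\le\mathbb E\operatorname{tr}J=\mathbb E\langle Z,\Psi\rangle.$$

Therefore

$$\Delta=\mathbb E|Z-\Psi|^2+2\big(\mathbb E\langle Z,\Psi\rangle-\mathbb E|\Psi|^2\big)\ge\mathbb E\operatorname{dist}^2(Z,B_0)\ge D_B(s). \tag{13}$$

Integrating, and using the monotonicity of $D_B$, proves (11).

For (12), suppose first that $B_0$ does not contain the ball of radius $1/2$ about the origin. Then $B_0\subset\{x:\langle u,x\rangle\le1/2\}$ for some unit vector $u$, and (13) gives

$$\Delta\ge\mathbb E(Z_1-1/2)_+^2>1/5.$$

Otherwise, for $t>1$, the set $tB_0=B_0+(t-1)B_0$ contains the $(t-1)/2$-neighborhood of $B_0$. By (G2) and the concavity of $\varphi\circ\Phi^{-1}$,

$$\Delta\ge\frac{\varphi(\Phi^{-1}(v))}{2v}\ge\varphi(0)\,\frac{\min(v,1-v)}{v}.$$

In both cases $\Delta\ge(1-v)/5$. So the derivative of $\log\{v/(1-v)\}$ with respect to $\log s$ is at most $-1/5$, and (12) follows. □

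### 4.2 Theorem 1

For the lower bound we build a prior by tilting Gaussian noise toward the set of means and then projecting it onto that set. The cost of tilting and the cost of projecting add up to $\log(1/w)$, apart from a symmetric random term.

**Lemma 3** *Let $G$ be compact and convex, $w=w_G(s,\sigma)$ and $\sigma_1^2=\sigma^2+s^2$. There are a point $m\in G$ and a mixture $Q$ of the laws $\mathcal N(\mu,\sigma^2I_n)$, $\mu\in G$, with the following property. For any $h\in\mathbb R^n$ and any measurable $f:\mathbb R^n\to[0,1]$ with $\mathbb Ef(m+h+\sigma_1Z)\ge1-\alpha$,*

$$\int f\,dQ\ \ge\ \frac25-\frac\alpha w\exp\Big(\frac15+\frac{6|h|^2}{\sigma_1^2}\Big).$$

**Proof of Lemma 3.** Let $m$ attain the supremum in (2), and let $\Pi$ be the projection onto $G$. Define three laws for a pair $(V,X)$.

- Under $P_0$, $V\sim\mathcal N(m,s^2I_n)$ and $X\mid V\sim\mathcal N(V,\sigma^2I_n)$.
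- With $u=|h|/\sigma_1$, let $P_h$ have density $\exp(\langle h,X-m\rangle/\sigma_1^2-u^2/2)$ with respect to $P_0$. Under $P_h$, $X\sim\mathcal N(m+h,\sigma_1^2I_n)$.
- Under $Q$, $V$ has density $w^{-1}\exp(-|V-\Pi V|^2/2\sigma^2)$ with respect to $\mathcal N(m,s^2I_n)$, and $X\mid V\sim\mathcal N(\Pi V,\sigma^2I_n)$.

The $X$-marginal of $Q$ is the mixture in the statement.

The gradient in $m$ of the expectation in (2) vanishes at the maximizer. Differentiating the Gaussian density shows that $\mathbb E_QV=m$. Differentiating the integrand instead shows that $\mathbb E_Q(V-\Pi V)=0$. Hence $m=\mathbb E_Q\Pi V\in G$.

Expanding $|X-V|^2$ about $\Pi V$ gives

$$\log\frac{dQ}{dP_h}=\log\frac1w+\frac{u^2}2+\Big\langle X-\Pi V,\ \frac{\Pi V-V}{\sigma^2}-\frac h{\sigma_1^2}\Big\rangle-\frac{\langle h,\Pi V-m\rangle}{\sigma_1^2}.$$

Under $Q$ and given $V$, the third term is a centered normal variable, so it is nonpositive with probability at least $1/2$.

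The last term is a function of $V$ with mean zero. The tilt is log-concave and $\Pi$ is 1-Lipschitz, so (G3) and (G1) bound its variance by $s^2|h|^2/\sigma_1^4\le u^2$. By Cantelli's inequality, this term is at most $2u$ with probability at least $4/5$.

Since $u^2/2+2u\le1/5+6u^2$, the event

$$E=\{dQ/dP_h\le w^{-1}e^{1/5+6u^2}\}$$

has $Q(E)\ge2/5$. Also $\int_E(1-f(X))\,dQ\le\alpha w^{-1}e^{1/5+6u^2}$. Subtracting gives the result. □

**Proposition 1** *If $\alpha<1/4$, then $R(\sigma,\alpha)\ge\omega(T(\sigma,4\alpha))/66$.*

**Proof of Proposition 1.** Take $s>0$ and a polytope $F_0\subset F$ for which

$$\Lambda\equiv\log\frac{w_{F_0}(s,\sigma)}{4\alpha}>0.$$

Put $\varepsilon=\frac13\sqrt{(\sigma^2+s^2)\Lambda}$, and take $\theta_0,\theta_1\in\Theta$ with $|K\theta_1-K\theta_0|\le\varepsilon$.

Apply Lemma 3 to $G=(K\theta_0+F_0)/2\subset F$, with $s/2$ in place of $s$. By scaling,

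$$w_G(s/2,\sigma)=w_{F_0}(s,2\sigma)\ge4\alpha e^\Lambda.$$

The point $m$ equals $K(\theta_0+\theta_2)/2$ for some $\theta_2\in\Theta$. For $t\in[0,1]$, let

$$\theta(t)=\tfrac12\{(1-t)\theta_0+t\theta_1+\theta_2\}\in\Theta.$$

Then $K\theta(t)=m+h$, where

$$\frac{|h|^2}{\sigma_1^2}\le\frac{\varepsilon^2/4}{\sigma^2+s^2/4}\le\frac\Lambda9.$$

Any $d\in\mathcal D_\alpha$ covers $L\theta(t)$ with probability at least $1-\alpha$ at $(\theta(t),\sigma_1)$. Lemma 3 therefore gives

$$\int d(L\theta(t),x)\,Q(dx)\ge\frac25-\frac{e^{1/5}}4>\frac1{11}.$$

The values $L\theta(t)$ fill an interval of length $|L\theta_1-L\theta_0|/2$. The law $Q$ is a mixture of laws in the model at noise level $\sigma$. Exchanging the order of integration, as in Ghosh [1961] and Pratt [1961],

$$\mathbb L_\sigma(d)\ge\iint d(\eta,x)\,Q(dx)\,d\eta\ge|L\theta_1-L\theta_0|/22.$$

Thus $R(\sigma,\alpha)\ge\omega(\varepsilon)/22\ge\omega(3\varepsilon)/66$. By (10), the supremum of $3\varepsilon$ over $s$ and $F_0$ is $T(\sigma,4\alpha)$. Finally, $\omega$ is left-continuous on $(0,\infty]$. □

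For the upper bound we need evidence that the noise is small. We obtain it from the distance between $X$ and an enlarged copy of $F$, whose center of dilation depends on the noise level under test. The enlargement keeps the residual small when the mean is at a corner of $F$.

**Lemma 4** *For each $\rho>0$ there is a closed convex set $B_\rho$ such that*

$$\mathbb P_{\theta,\sigma}(X\notin B_\rho)\le\sigma^2/\rho^2\qquad(\theta\in\Theta,\ \sigma\le\rho), \tag{14}$$

$$v_{B_\rho}(s)\le\tfrac32\,a\exp\big(36\,T(\rho,a)^2/s^2\big)\qquad(s>0,\ 0<a<1). \tag{15}$$

**Proof of Lemma 4.** Put $k=D(\rho)$ and $r=\rho\sqrt{k+1}$. By Lemma 1, choose $m\in\bar F$ with $\mathbb E\operatorname{dist}^2(m+\rho Z,F)\le r^2$. Set

$$B=B_\rho\equiv\{x:\operatorname{dist}(x+m,2F)\le r\}.$$

We have $K\theta+F\subset2F$, and $\operatorname{dist}(\cdot,F)$ is convex and vanishes at $m$. So for $\sigma\le\rho$,

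$$\operatorname{dist}(X+m,2F)\le\operatorname{dist}(m+\sigma Z,F)\le\frac\sigma\rho\operatorname{dist}(m+\rho Z,F). \tag{16}$$

Markov's inequality gives (14).

Next let $s\ge\rho$. By scaling and Markov's inequality,

$$v_B(2s)=\sup_{m'}\mathbb P\{\operatorname{dist}(m'+sZ,F)\le r/2\}\le e^{(k+1)/8}\,w_F(s,\rho).$$

Since $\operatorname{dist}(x+m,2F)\le\operatorname{dist}(x,B)+r$, Minkowski's inequality gives

$$\sqrt{D_B(2s)}\ge\sqrt{D(s)}-\frac r{2s}\ge\frac{\sqrt k-1}2.$$

It follows that $D_B(2s)\ge k/8-1/4$. Now (11), with $M=3>e$, cancels the dependence on $k$:

$$v_B(6s)\le e^{3/8}\,w_F(s,\rho)\le\tfrac32\,a\exp\big(T(\rho,a)^2/s^2\big).$$

The last step uses (3). For $s<\rho$ the right side exceeds one, by Lemma 1(b). Replacing $6s$ by $s$ proves (15). □

**Proposition 2** *There is an absolute constant $A$ such that for each $a\in(0,1/2]$ some nonrandomized interval $d\in\mathcal D_{a/16}$ satisfies $\mathbb L_\sigma(d)\le20A\,\omega(T(\sigma,a))$ for all $\sigma>0$.*

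**Proof of Proposition 2.** Write $T(\rho)=T(\rho,a)$, and let $A\ge12$ be chosen below. By Lemma 1(b), $T$ is either infinite everywhere or finite and continuous everywhere. In the first case, report the interval $L\Theta$.

In the second case, for $j\in\mathbb Z$ let $\rho_j$ be the largest $\rho$ with $A\,T(\rho)\le2^j$. Discard those $j$ for which there is no such $\rho$.

Lemma 6 supplies an interval $I_j(X)$ of length at most $\omega(2^{j+1})$ and a unit vector $u_j$ such that $L\theta\in I_j(X)$ whenever $\sigma|\langle u_j,Z\rangle|\le2^j$. Report

$$\bigcap\{I_j(X):\ X\in B_{\rho_j}\}. \tag{17}$$

*Coverage.* Fix $\theta$, $\sigma$ and $j$. Put $B=B_{\rho_j}$, $t=2^j/A\ge T(\rho_j)$ and $y=2^j/\sigma$. By (15), $v_B(24t)\le1.6a\le0.8$. Using (12) if $\sigma\ge24t$, and (15) otherwise, we get

$$v_B(\sigma)\le8a\,(24t/\sigma)^{1/5}e^{36t^2/\sigma^2}\le8a\,(24y/A)^{1/5}e^{y^2/4}.$$

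For any unit vector $u$, a Gaussian change of measure gives

$$\mathbb P(X\in B,\ \langle u,Z\rangle>y)\le\mathbb E\big[1_B(X)\,e^{y\langle u,Z\rangle-y^2}\big]=e^{-y^2/2}\,\mathbb P(X+\sigma yu\in B)\le e^{-y^2/2}\,v_B(\sigma).$$

Apply this with $u=\pm u_j$ and sum over $j$. The noncoverage probability of (17) is at most

$$16a\,(24/A)^{1/5}\sum_{j\in\mathbb Z}(2^j/\sigma)^{1/5}\exp\{-(2^j/\sigma)^2/4\}.$$

The sum is bounded uniformly in $\sigma$. A sufficiently large absolute constant $A$ makes the expression at most $a/16$.

*Length.* Let $j_0$ be the least integer with $2^{j_0}\ge A\,T(\sigma)$. For $i\ge0$, Lemma 1(b) gives $\rho_{j_0+i}\ge2^i\sigma$. By (14), $X\notin B_{\rho_{j_0+i}}$ has probability at most $4^{-i}$. The interval $I_{j_0+i}$ has length at most $2^i\cdot4A\,\omega(T(\sigma))$.

Bound the length of (17) using the first $i\ge0$ for which $X\in B_{\rho_{j_0+i}}$. This yields

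$$\mathbb L_\sigma(d)\le4A\,\omega(T(\sigma))\Big(1+\sum_{i\ge1}2^i4^{1-i}\Big)=20A\,\omega(T(\sigma)).\qquad\square$$

**Proof of Theorem 1.** Proposition 2 with $a=\alpha$ gives $d^*$ and the upper bound. For the lower bound, apply Proposition 1 at level $\alpha/4$, then Proposition 2 with $a=4\alpha\le1/2$, then Proposition 1 at level $\alpha$:

$$\frac{\omega(T(\sigma,\alpha))}{66}\le R(\sigma,\alpha/4)\le20A\,\omega(T(\sigma,4\alpha))\le1320A\,R(\sigma,\alpha). \tag{18}$$

□

### 4.3 Corollaries 1 and 2

**Proof of Corollary 1.** It suffices to compare $T(\sigma,\alpha)$ with $\sigma+\sigma_*$. Since $w_F(s,\sigma)\ge v_F(s)$, definition (3) and Lemma 1(b) give

$$T(\sigma,\alpha)^2\ge(\sigma^2+\sigma_*^2)\log\frac1{2\alpha}\ge\sigma^2+\sigma_*^2.$$

For the reverse inequality, assume $\sigma_*<\infty$. Put

$$r=\sigma\sqrt{2\log(2/\alpha)},\qquad B=\{x:\operatorname{dist}(x,F)\le r\},\qquad s_1=3(r+\sigma_*).$$

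We claim that $v_B(s_1)\le3/4$. Suppose instead that $\mathbb P(m+s_1Z\in B)>3/4$ for some $m$. Because $\Phi(2/3)<3/4$, separation by a hyperplane shows that $B$ contains the ball about $m$ of radius $2s_1/3\ge2r$. Comparing support functions, $\bar F$ contains the ball of radius $r$ about $m$. Hence $B-m\subset2(\bar F-m)$, and so $v_F(s_1/2)>3/4$. This contradicts $s_1/2>\sigma_*$.

By (12), for $s\ge(6/\alpha)^5s_1$,

$$w_F(s,\sigma)\le\alpha/2+v_B(s)\le\alpha/2+3(s_1/s)^{1/5}\le\alpha.$$

Such $s$ contribute nothing to (3). Therefore $T(\sigma,\alpha)^2\le\{\sigma^2+(6/\alpha)^{10}s_1^2\}\log(1/\alpha)$, as required. □

**Proof of Corollary 2.** The upper bound holds because the sample standard deviation has mean at most $\sigma$.

For the lower bound, put $k=n-1$. The set $F$ is a segment of length $2\tau\sqrt n$, and $\omega(\varepsilon)=\min(\varepsilon/\sqrt n,2\tau)$. Splitting $Z$ into components along and orthogonal to the segment gives

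$$w_F(s,\sigma)\ge\tfrac12(1+s^2/\sigma^2)^{-k/2}\qquad\text{for }s\le\tau\sqrt n.$$

If the supremum that produced (5) is approached within this range of $s$, then $T(\sigma,\alpha/2)\ge T_k$. Otherwise it is attained at a larger $s$, where the logarithm equals $k/2$. The logarithm decreases in $s$, so taking $s=\tau\sqrt n$ gives $T(\sigma,\alpha/2)\ge\tau\sqrt{n/2}$.

The two-sided tail of Student's distribution at $x$ is at most $\mathbb E\exp(-x^2\chi_k^2/2k)=(1+x^2/k)^{-k/2}$. Hence

$$\sigma^2t_k^2\le\sigma^2k(\alpha^{-2/k}-1)\le2e\,T_k^2.$$

Theorem 1 now gives the desired lower bound for $R(\sigma,\alpha/2)$. By (18), $R(\sigma,\alpha/2)\le1320A\,R(\sigma,\alpha)$. □

### 4.4 Theorem 2

With many degrees of freedom, a larger dilation separates nearby noise levels.

**Lemma 5** *Let $M\ge1$ and $0<\gamma\le1/2$. Put $q=(1+1/M)^2$ and $k_0=(M+1)^2(1+\gamma^{-1/2})^2$. If $D(\rho/M)\ge k_0$, there is a closed convex set $E_\rho$ such that for all $\theta\in\Theta$,*

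$$\mathbb P_{\theta,\sigma}(X\notin E_\rho)\le\gamma\,\sigma^2/\rho^2\qquad(\sigma\le\rho), \tag{19}$$

$$\mathbb P_{\theta,\sigma}(X\in E_\rho)\le2\gamma\,(q\rho/\sigma)^{1/5}\qquad(\sigma\ge q\rho). \tag{20}$$

**Proof of Lemma 5.** Let $k=D(\rho/M)=D_{MF}(\rho)$. Choose $m\in M\bar F$ so that $Y=\operatorname{dist}(m+\rho Z,MF)/\rho$ has mean at most $\sqrt k+1$. Define

$$E_\rho\equiv\{x:\operatorname{dist}(x+m,(M+1)F)\le(1+1/M)\rho\sqrt k\}.$$

For $\sigma\le\rho$, the argument for (16) gives $\operatorname{dist}(X+m,(M+1)F)\le\sigma Y$. Thus $X\notin E_\rho$ implies

$$Y-\mathbb EY>(\rho/\sigma)(\sqrt k/M-1)\ge(\rho/\sigma)\,\gamma^{-1/2}.$$

By (G1), $\operatorname{Var}Y\le1$, so Chebyshev's inequality gives (19).

For any $m'$, let $Y'=\operatorname{dist}(m'+q\rho Z,(M+1)F)/(q\rho)$. Its variance is at most one, and its second moment is at least $D(q\rho/(M+1))\ge k$. Hence $\mathbb EY'\ge\sqrt k-1$, and

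$$\mathbb P\Big\{Y'\le\frac{M\sqrt k}{M+1}\Big\}\le\Big(\frac{\sqrt k}{M+1}-1\Big)^{-2}\le\gamma.$$

So $v_{E_\rho}(q\rho)\le\gamma$, and (12) gives (20). □

**Proof of Theorem 2, part 1.** Choose constants in the following order.

- Take $\kappa>0$ with $(1+\kappa)^4\le1+\delta$, and put $\beta=\alpha(1-e^{-\kappa/2})$.
- Take an integer $N\ge4/\beta$.
- Take $M$ so large that $q^{N+1}\le1+\kappa$.
- Take $\gamma\le1/2$ so small that $\gamma+2\gamma/(1-q^{-1/5})\le\beta/4$ and $\gamma q^N/(1-q^{-N})\le\kappa$.
- Put $\varepsilon=\min(1/M,1/k_0)$.

We select a noise level from a randomly shifted grid. Given the shift, the selection will be nearly deterministic, so it has little effect on coverage.

Let $U$ be uniform on $\{0,\dots,N-1\}$ and independent of $X$. Put $\rho_i=q^i$ and

$$\Gamma=\{i\in\mathbb Z:\ i\equiv U\ (\mathrm{mod}\ N),\ D(\rho_i/M)\ge k_0\}.$$

If $D$ never reaches $k_0$, then (8) is vacuous and Theorem 1 suffices. Otherwise let $\hat\imath$ be the least $i\in\Gamma$ with $X\in E_{\rho_i}$. It exists almost surely, by (19), (20) and the Borel–Cantelli lemma.

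By Lemma 7 there is an affine interval $I_i$, of length at most $(1+\kappa)^2\ell(q\rho_i)$, whose noncoverage probability is at most $\alpha-\beta$ whenever $\sigma\le q\rho_i$. Report the intersection of $I_{\hat\imath}$ with the interval of Theorem 1 at level $1-\beta/2$. Corollary 1, applied at $\beta/2$ and at $\alpha$, gives $\mathbb L_\sigma(d)\le C'R(\sigma,\alpha)$.

*Coverage.* Fix any $\theta$ and $\sigma$. Let $i_0$ be the least $i\in\Gamma$ with $q\rho_i>\sigma$; it does not depend on $X$. By (20),

$$\mathbb P(\hat\imath<i_0)\le2\gamma/(1-q^{-1/5}).$$

At most one integer $i$ satisfies $\sigma/q<\rho_i<\sigma$, so $\mathbb P(\rho_{i_0}<\sigma)\le1/N$. By (19), $\mathbb P(\hat\imath>i_0)\le1/N+\gamma$.

Thus $\mathbb P(\hat\imath\ne i_0)\le\beta/2$. The total noncoverage probability is at most $(\alpha-\beta)+\beta/2+\beta/2=\alpha$.

*Length.* Suppose $D(\varepsilon\sigma)\ge1/\varepsilon$, so that $D(\sigma/M)\ge k_0$. Then the least $i_1\in\Gamma$ with $\rho_{i_1}\ge\sigma$ satisfies $\rho_{i_1}\le q^N\sigma$. By (19), for $j\ge1$,

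$$\mathbb P(\hat\imath\ge i_1+Nj\mid U)\le\gamma q^{-2N(j-1)}.$$

Lemma 7 now gives

$$\mathbb L_\sigma(d)\le(1+\kappa)^2q^{N+1}\ell(\sigma)\Big(1+\gamma\sum_{j\ge1}q^{Nj}q^{-2N(j-1)}\Big)\le(1+\kappa)^4\ell(\sigma).\qquad\square$$

**Proof of Theorem 2, part 2.** Rescale so that $\sigma=1$. Since $D=D_G$ is nondecreasing, we may assume $\varepsilon\le1/4$. Put

$$z=z_{1-\alpha/2},\qquad\sigma_1=\sqrt{1+\varepsilon^2},\qquad z'=z(1+\sigma_1)/2.$$

Then $z'/\sigma_1<z<z'$.

Choose $m\in\bar G$ so that $V\sim\mathcal N(m,\varepsilon^2I_{n-1})$ satisfies $\mathbb E\operatorname{dist}^2(V,G)\le\varepsilon^2(k+1)$. Let $\Pi$ be the projection onto $\bar G$, and let $Z'$ be an independent standard normal vector. Let $P$ be the law of $V+Z'$, and let $Q$ be the law of $\Pi V+Z'$.

Computing the second moment of the likelihood ratio with $V$ also observed, and then applying Jensen's inequality, gives

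$$\int(dP/dQ)^2\,dQ\le\mathbb E\exp\{\operatorname{dist}^2(V,G)\}\le C_k^2, \tag{21}$$

where $C_k$ depends only on $k$. For the last step, $W=\operatorname{dist}(V,G)/\varepsilon$ satisfies $\varepsilon^2W^2\le\{k+1+(W-\mathbb EW)^2\}/8$, and (G1) applies to $W$.

Take $d\in\mathcal D_\alpha$ with $\mathbb L=\mathbb L_1(d)<\infty$. Its coverage bound extends to means in $\bar G\times\mathbb R$ by continuity, and its risk bound extends by Fatou's lemma. For large $H$, define

$$f(u,x)=\frac1{2H^2}\int_{-H^2}^{H^2}d\big(\eta,(x,\eta+u)\big)\,d\eta,\qquad\bar f(u)=\int f(u,x)\,Q(dx).$$

Let $\varphi_1$ be the $\mathcal N(0,\sigma_1^2)$ density. Coverage at noise levels $1$ and $\sigma_1$ implies

$$\int\bar f\varphi\,du\ge1-\alpha,\qquad\iint f(u,x)\,P(dx)\,\varphi_1(u)\,du\ge1-\alpha. \tag{22}$$

Average the risk bound over the mean $\Pi V$, and integrate it over $|\theta_n|\le H^2+2H$. Keeping only the contribution from $|\eta|\le H^2$ and $|X_n-\eta|\le H$, we obtain, as $H\to\infty$,

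$$\int_{-H}^H\bar f\,du\le\frac{1+2/H}{2\Phi(H)-1}\,\mathbb L=\mathbb L+o(1).$$

The function $(\bar f(u)-1[|u|\le z])(\varphi(z)-\varphi(u))$ is nonnegative. Integrate it over $[-H,H]$ and use the first inequality in (22). With $S=\int_{z'<|u|\le H}\bar f\,du$, this gives

$$\{\varphi(z)-\varphi(z')\}\,S\le\varphi(z)(\mathbb L-2z)+o(1). \tag{23}$$

The second inequality in (22), together with (21) and the Cauchy–Schwarz inequality, gives

$$1-\alpha\le2\Phi(z'/\sigma_1)-1+C_k\sqrt S+o(1).$$

Since $z'/\sigma_1<z$, $\liminf S$ is at least a positive constant depending only on $\alpha,\varepsilon,k$. By (23), the same is true of $\mathbb L-2z$. □

## A Affine fixed-length confidence intervals

These facts belong to the known-variance theory of Donoho [1994]. We include proofs of the forms used above.

**Lemma 6** *For each $\varepsilon>0$ there are an affine interval of fixed length at most $\omega(2\varepsilon)$ and a unit vector $u$ such that, for every $\theta\in\Theta$, the interval contains $L\theta$ whenever $|\langle u,X-K\theta\rangle|\le\varepsilon$.*

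**Proof of Lemma 6.** The function

$$f(y)=\sup\{L\xi:\ \xi\in\Theta-\Theta,\ |K\xi-y|\le2\varepsilon\}$$

is concave, never $+\infty$, and finite near $0$. So it has a supergradient $g$ at $0$: $f(y)\le\omega(2\varepsilon)+\langle g,y\rangle$ for all $y$.

Write $g=|g|u$ with $|u|=1$. Taking $y=K\xi-2\varepsilon u$ gives

$$L\xi-\langle g,K\xi\rangle\le\omega(2\varepsilon)-2\varepsilon|g|\qquad(\xi\in\Theta-\Theta).$$

Hence the values $L\theta-\langle g,K\theta\rangle$ lie in a closed interval $I_0$ of length at most $\omega(2\varepsilon)-2\varepsilon|g|$. The required interval is $\langle g,X\rangle+I_0+[-\varepsilon|g|,\varepsilon|g|]$. □

**Lemma 7** *Let $\alpha\le1/8$. For $M\ge1$, $\ell(\rho)\le\ell(M\rho)\le M\ell(\rho)$. For each $\kappa>0$, some affine interval of length at most $(1+\kappa)^2\ell(\rho)$ has noncoverage probability at most $\alpha e^{-\kappa/2}$ for all $\theta\in\Theta$ and all $\sigma\le\rho$.*

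**Proof of Lemma 7.** Consider an affine interval of half-length $\chi$ with level $1-\alpha$ at noise level $\rho$. Let $b$ be the absolute bias of its center at $\theta$, and let $\nu$ be the standard deviation of its center. If $\nu=0$, it covers with probability one at every noise level. Otherwise its noncoverage probability is

$$\Phi\Big(-\frac{\chi-b}\nu\Big)+\Phi\Big(-\frac{\chi+b}\nu\Big)\le\alpha. \tag{24}$$

This forces $b\le\chi$ and $\nu\le\chi$. Since $L$ is not constant on $\Theta$, it follows that $\ell(\rho)>0$.

The left side of (24) increases with $b$ and with $\nu$. Multiplying both $\chi$ and $\nu$ by $M$ has the same effect as dividing $b$ by $M$. These facts give the two inequalities for $\ell$.

Now choose the interval with $2\chi\le(1+\kappa)\ell(\rho)$, and multiply $\chi$ by $1+\kappa$. Each of the nonnegative quantities $(\chi\pm b)/\nu$ increases by at least $\kappa$. The normal hazard rate exceeds $1/2$ on $[0,\infty)$, so the left side of (24) becomes at most $\alpha e^{-\kappa/2}$. Lowering the noise level only reduces it further. □
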